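# Learning from Aggregate Supervision in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Many weakly supervised problems replace class labels by one observation about a group of instances, such as whether two instances share a class or what a program returns on their labels. Statistical conditions for learning from such data are known, but they do not say when a classifier can be found efficiently. We settle this question for statistical query (SQ) learners and a fixed number of classes. To each supervision scheme we attach an *order*, defined by a system of real polynomial equations. If the order is finite, every problem that is efficiently SQ-learnable from labels is efficiently learnable from the scheme, up to renaming the classes. If it is infinite, some such problem becomes intractable. This holds unconditionally for SQ algorithms, and under standard cryptographic assumptions for all algorithms. The order is also the optimal exponent for the loss in query tolerance. As an application, any fixed number of linearly separable classes can be learned in polynomial time from same-class labels, under every distribution and with no margin.

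## 1 Introduction

Exact labels are often expensive or unavailable, while information about several instances at once is easy to collect. This has led to many forms of *aggregate supervision*, including multiple-instance learning [11], learning from label proportions [12], learning from pairwise similarity [5, 6, 13], and neuro-symbolic learning [20, 25, 26]. In the last setting, a program is applied to the hidden labels of several instances and only its output is observed.

We study the computational side of these problems. *For which supervision schemes does efficient learning from labels imply efficient learning from aggregates?* Existing general reductions require the observations to be an invertible linear image of the class information. This condition fails for basic schemes. It fails for same-class labels as soon as there are three classes, or two balanced ones, and it fails for modular addition of uniform digits. To our knowledge, the question was open even for three linearly separable classes with same-class labels.

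We answer it for SQ learners [22], which include gradient methods, moment methods and polynomial-time halfspace learners [9, 17]. Our contributions are as follows.

- We define the order $\ell$ of an arbitrary finite supervision scheme. The scheme may be noisy, and the labels in a group may be dependent. The linear condition above is the case $\ell=1$ (Section 3).
- We show that schemes of infinite order do not preserve efficient learnability, and that a large order is an obstacle even for Gaussian single-index classifiers (Section 4).
- We show that every scheme of finite order preserves efficient SQ learnability. Queries of tolerance $\tau$ on labeled data are replaced by queries of tolerance $\Omega(\tau^{\ell})$ on aggregates, and this exponent is optimal (Section 5).
- We analyze same-class labels, comparisons, Boolean programs, Markov chains and group products. For example, the product of two hidden elements of $\mathbb Z_6$ preserves efficient learnability, whereas the product in $S_3$ does not (Section 6).

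## 2 Related Work

We review statistical analyses first, followed by efficient reductions and hardness results.

Zhang et al. [27] proved that maximum likelihood from aggregate observations is consistent up to an equivalence relation. Wang, Tsamoura and Roth [26] gave a necessary and sufficient condition for statistical learnability through a known deterministic program: it must return different outputs on different constant label vectors. He and Li [20] related learnability to a constraint satisfaction problem. These results concern global minimizers of an empirical risk and do not bound the time needed to find them. Bao et al. [6] related pairwise and pointwise errors for two classes.

Efficient reductions go back to Kearns [22], who simulated SQ algorithms under label noise. Blum and Kalai [11] treated multiple-instance examples. Fotakis et al. [19] simulated arbitrary SQ algorithms from information-preserving coarse labels of single instances, which is the closest precedent for our positive result. These reductions rely on first-order information about the labels. So do the binary risk estimators of [5, 13] and the rank criterion of Tao et al. [25].

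Beyond first order, efficient algorithms were known for particular classes. Examples are binary halfspaces with two conditionally independent views [4] and Gaussian halfspaces with fixed label proportions [12]. Spectral methods [1] use higher moments, but they need features with linearly independent class means to be supplied in advance. We do not assume such features.

On the negative side, Shalev-Shwartz, Shamir and Shammah [23] showed that gradients become uninformative for the parity of many halfspace labels. Diakonikolas et al. [16] proved SQ hardness for multiclass linear classification with label noise, using singular noise matrices. Our criterion applies to every finite scheme and gives both directions.

## 3 Preliminaries

This section defines the learning model, the data and the order of a scheme. All proofs are in the appendices.

### 3.1 Ordinary Learning with Statistical Queries

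There are $K\ge2$ classes with positive priors $\pi_1,\dots,\pi_K$ and unknown class-conditional distributions $P_1,\dots,P_K$ on a space $\mathcal X$. The *labeled distribution* $\mathcal D$ draws $c\sim\pi$ and then $x\sim P_c$.

A statistical query is a function with values in $[-1,1]$. An oracle of tolerance $\tau\le 1$ returns its expectation up to an error of $\tau$. A *$(q,\tau,T)$-algorithm* makes at most $q$ such queries, runs in time $T$, and succeeds with probability at least $2/3$ against every valid oracle. The bound $T$ also covers the evaluation of its queries and its output. We enforce these resource bounds even when the answers are invalid.

A *classification problem* is a family of tuples $(P_1,\dots,P_K)$, with a size parameter $n$, in which the $P_a$ are concentrated on disjoint sets. Thus $c=f(x)$ for some function $f$. A learner is *efficient* if it reaches error $\epsilon$ in time $\mathrm{poly}(n,1/\epsilon)$, with inverse-polynomial tolerance if it uses queries. Aggregates need not reveal the names of the classes, so we evaluate a classifier learned from them by
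$$\mathrm{acc}(h)=\max_{\rho:[K]\to[K]}\ \Pr_{\mathcal D}[\rho(h(x))=c].$$
A constant classifier achieves $\pi_{\max}=\max_a\pi_a$. If $\mathrm{acc}(h)>1-\min_a\pi_a$, the best $\rho$ is a permutation.

### 3.2 Generation of Aggregate Data

A *supervision scheme* is a distribution $Q$ of $(c_1,\dots,c_M,y)\in[K]^M\times\mathcal Y$, where $\mathcal Y$ is finite. Its prior is $\pi_a=\frac1M\sum_iQ(c_i=a)$.

To generate a *bag*, draw $(c_1,\dots,c_M,y)\sim Q$, draw $x_i\sim P_{c_i}$ independently, and reveal $(x_1,\dots,x_M,y)$. We denote the law of a bag by $\mathcal B$. In particular, this covers any deterministic or randomized program applied to the labels of $M$ independent examples.

For $g:[K]\to\mathbb R$, $s\in\mathcal Y$ and $S\subseteq[M]$, define
$$\|g\|=\sum_a\pi_a|g(a)|,\qquad m_{s,S}(g)=\mathbb E_Q\Big[\mathbf 1\{y=s\}\prod_{i\in S}g(c_i)\Big].$$
For a bounded $\phi:\mathcal X\to\mathbb R$, put $g_\phi(a)=\mathbb E_{P_a}\phi$ and $\mu(\phi)=(\pi_ag_\phi(a))_{a\in[K]}$. Then $\|\mu(\phi)\|_1=\|g_\phi\|\le\mathbb E_{\mathcal D}|\phi|$.

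**Lemma 1.** *For all $\phi,s,S$ and every query $\chi$ on labeled examples,*
$$\mathbb E_{\mathcal B}\Big[\mathbf 1\{y=s\}\prod_{i\in S}\phi(x_i)\Big]=m_{s,S}(g_\phi),\qquad \mathbb E_{\mathcal D}\chi=\sum_a\mu(\chi(\cdot,a))_a .$$

For pairs and $|S|=1$, the first identity integrates out the partner of an instance, as in [5, 13]. In general, a supervised learner needs the vectors $\mu(\phi)$, while bags provide only certain polynomials in them.

### 3.3 Order of a Supervision Scheme

**Definition 1.** The *order* $\ell(Q)$ is the least $\ell\ge1$ for which the equations
$$m_{s,S}(g)=0\qquad(s\in\mathcal Y,\ 1\le|S|\le\ell)$$
have no real solution other than $g=0$. If there is no such $\ell$, then $\ell(Q)=\infty$.

We have $\ell(Q)=1$ exactly when the linear map $g\mapsto(m_{s,\{i\}}(g))_{s,i}$ has a left inverse. This is exactly when each $\mathbb E_{P_a}\phi$ has an unbiased estimator of the form $\sum_iw_i(y)\phi(x_i)$, with weights that depend only on $Q$ and $a$.

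For quantitative statements, define for $t\in(0,1]$
$$\Lambda(g)^2=\sum_{s}\sum_{S\ne\emptyset}M^{-2|S|}m_{s,S}(g)^2,\qquad \kappa_Q(t)=\min\{\Lambda(g):\|g\|_\infty\le1,\ \|g\|\ge t\}.$$

**Lemma 2.** *Fix $Q$. If $\ell(Q)=\ell<\infty$, then $\kappa_Q(t)=\Theta(t^\ell)$ as $t\to0$. If $\ell(Q)=\infty$, then $\kappa_Q(t)=0$ for all sufficiently small $t$.*

## 4 Failure of Learning under Schemes of Large Order

A supervised learner may rely on a weak correlation with the labels to discover the features it needs. Can a scheme hide that correlation? The following theorem shows that it can whenever $\kappa_Q$ is small.

**Theorem 1.** *For every $Q$, $t\in(0,1]$ and $n\ge1$, there is a classification problem with the following properties.*

1. *It is learnable exactly from labeled examples, in polynomial time, with $n$ queries of tolerance $t/(3Mn)$.*
2. *For every $\zeta>0$, an algorithm that achieves $\mathrm{acc}(h)>\pi_{\max}+t+\zeta$ using queries to $\mathcal B$ of tolerance $\sqrt{|\mathcal Y|}\,\kappa_Q(t)+\zeta$ must make at least*
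$$\frac{2^{n-1}\zeta^2}{|\mathcal Y|(4Kn)^M}-K^{K+1}$$
*queries.*

For a fixed scheme of infinite order, take $t=1/n$ and $\zeta=2^{-n/4}$. Then even weak learning from bags needs exponentially many queries or exponentially small tolerance.

For finite order $\ell$, take $n=\lceil\log^2(1/t)\rceil$ and $\zeta=t^\ell$. A problem solvable from labels with tolerance $\tau$ then needs tolerance $\tilde O(\tau^\ell)$ on bags, unless the number of queries is superpolynomial in $1/\tau$.

The proof hides the labels behind a parity, in the manner of [10, 21]. The obstruction also appears in a standard statistical model, by the moment-matching method of [14, 15].

**Theorem 2.** *Fix $Q$, an integer $r$ with $2\le r\le\ell(Q)$, and $\epsilon>0$. There is a step function $F:\mathbb R\to[K]$ such that the problem*
$$x\sim N(0,I_d),\qquad c=F(\langle w,x\rangle),\qquad \|w\|_2=1,$$
*has prior $\pi$ and is efficiently SQ-learnable from labeled examples. Achieving $\mathrm{acc}(h)>\pi_{\max}+\epsilon$ from bags requires tolerance $O(d^{-r/5})$ or $\exp(\Omega(d^{1/5}))$ queries.*

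For infinite order, the failure extends to algorithms that inspect individual bags.

**Theorem 3.** *Assume that the decisional Diffie–Hellman (DDH) problem or learning with errors (LWE) is hard for polynomial-size circuits. Fix $Q$ with $\ell(Q)=\infty$, and fix $\epsilon>0$. There is a problem that is efficiently SQ-learnable from labeled examples, but for which no polynomial-time algorithm given bags achieves $\mathrm{acc}(h)>\pi_{\max}+\epsilon$ with probability $2/3$.*

## 5 Learning from Aggregate Data

We now show that there is no other obstruction. We use the bags only to test whether $\mu(\phi)$ is close to zero. This test reveals linear relations among the vectors $\mu(\phi)$, and those relations suffice both to run a supervised learner and to select its output. The algorithms need a lower bound on $\kappa_Q$, but not $Q$ itself.

### 5.1 Testing for Vanishing Class Means

**Lemma 3.** *Let $0<\kappa\le\kappa_Q(t)$. Then $\kappa\le et$. Moreover, there is a test that, given $\phi:\mathcal X\to[-1,1]$, with probability at least $1-\delta$,*

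- *accepts if $\|\mu(\phi)\|_1\le\kappa/12$, and*
- *rejects if $\|\mu(\phi)\|_1\ge t$.*

*It makes $O(|\mathcal Y|\kappa^{-4}\log(2/\delta))$ queries to $\mathcal B$ of tolerance $\kappa/(20\sqrt{|\mathcal Y|})$. Each query evaluates $\phi$ on the $M$ members of a bag.*

### 5.2 Simulation of Supervised Learners

Let $\mathcal A$ be a $(q,\tau,T)$-algorithm for $\mathcal D$. Set
$$t=\frac{\tau}{5K^2},\qquad 0<\kappa\le\kappa_Q(t),\qquad \eta=\frac{\kappa}{18},\qquad J=\lceil K\log_2(1/\eta)\rceil .$$

We keep a tuple $\Psi=(\psi_1,\dots,\psi_K)$ of functions $\mathcal X\to[-1,1]$. We say that $\Psi$ *explains* $\phi$ with coefficients $\beta$ if $\beta$ lies in an $\eta$-grid of $[-2,2]^K$ and the test of Lemma 3 accepts
$$\frac{\phi-\sum_j\beta_j\psi_j}{2K+1}.$$

Start from $\Psi=(0,\dots,0)$ at depth zero, and process each tuple as follows.

1. For every choice of $\hat\mu_1,\dots,\hat\mu_K$ in a $(t/K)$-grid of $[-1,1]^K$, run $\mathcal A$ with fresh coins $N=\lceil\log_3(2K^{J+1}/\delta)\rceil$ times.
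2. When a run asks a query $\chi$, search for each class $a$ for coefficients $\beta^a$ with which $\Psi$ explains $\chi(\cdot,a)$. Answer $\sum_a\sum_j\beta^a_j(\hat\mu_j)_a$.
3. At the first function $\phi$ that is not explained, stop all runs for $\Psi$. If the depth is less than $J$, recursively process the $K$ tuples obtained by replacing one $\psi_j$ with $\phi$.
4. If all runs finish, add their outputs to a list.

**Theorem 4.** *With probability at least $1-\delta$, the list contains a successful output of $\mathcal A$. The procedure uses*
$$(K/\kappa)^{O(K^2)}\,q\,|\mathcal Y|\,\mathrm{polylog}(2q/\delta)$$
*queries to $\mathcal B$ of tolerance $\kappa/(20\sqrt{|\mathcal Y|})$. Its running time is $(K/\kappa)^{O(K^2)}\mathrm{poly}(T,M,|\mathcal Y|,\log(2/\delta))$.*

The intuition is that the vectors $\mu(\phi)$ lie in only $K$ dimensions. A query that cannot be explained supplies a new direction, and this can happen only a few times. Once all queries are explained, a single guess of $K^2$ numbers answers every one of them. We measure progress by a determinant, as for barycentric spanners [3]. Guessing a few basis vectors and solving for the rest also appears in mixture learning [18].

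For fixed $Q$ of order $\ell$, the tolerance is $\Omega(\tau^\ell)$, which matches Theorem 1 up to logarithmic factors. Theorem 4 does not require $c$ to be a function of $x$. It therefore also applies to tasks with overlapping classes.

### 5.3 Selection of a Classifier

There are no labeled data with which to validate the list. We instead choose a classifier that is approximately at least as informative as every other candidate, in the spirit of Blackwell's comparison of experiments [8].

**Theorem 5.** *Suppose that $c=f(x)$, and let $0<\kappa\le\kappa_Q(\epsilon/(2K))$. Let $\mathcal L$ be a list of classifiers, one of which has error at most $\kappa/24$. Using $|\mathcal L|^2(K/\kappa)^{O(K)}$ tests from Lemma 3, one can find $h\in\mathcal L$ with $\mathrm{acc}(h)\ge1-\epsilon$, provided that no test errs.*

Combining these results gives the characterization.

**Corollary 1.** *Fix a supervision scheme $Q$. The following are equivalent.*

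1. *$\ell(Q)<\infty$.*
2. *Every classification problem that is efficiently SQ-learnable from labeled examples is efficiently SQ-learnable from bags.*

*Under the assumption of Theorem 3, the equivalence also holds when the learner from bags may be any polynomial-time algorithm.*

## 6 Applications

### 6.1 Orders of Common Schemes

**Theorem 6.** *The following statements hold.*

**(a) Same-class labels.** *If $c_1,c_2$ are i.i.d. and $y=\mathbf 1\{c_1=c_2\}$, then $\kappa_Q(t)\ge t^2/(4K)$ for every prior. The order is $1$ if $K=2$ and $\pi_1\ne\pi_2$, and is $2$ otherwise.*

**(b) Similar pairs only.** *If $M=2$, $c_1=c_2$ always, and $y$ is constant, then $\kappa_Q(t)\ge t^2/4$.*

**(c) Comparisons.** *If $c_1,c_2$ are i.i.d. and $y=\mathbf 1\{c_1\ge c_2\}$, then $\kappa_Q(t)\ge t^2/(8K)$.*

**(d) Boolean programs.** *Let the labels be independent uniform signs, and let $y=\sigma(c_1,\dots,c_M)\in\{\pm1\}$. The order is the least size of a nonempty $S$ with Fourier coefficient $\hat\sigma(S)\ne0$. For every nonempty $S$,*
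$$\kappa_Q(t)\ge\frac{|\hat\sigma(S)|}{3|S|}\Big(\frac tM\Big)^{|S|}.$$

**(e) Markov chains.** *Let $c_1,\dots,c_M$ be a stationary Markov chain with $M>K$, and let $y$ be constant. The order is at most $2$ if the transition matrix is invertible, and is infinite otherwise.*

**(f) Group products.** *Let the labels be independent uniform elements of a finite group $G$, and let $y=c_1\cdots c_M$ with $M\ge2$. The order is $M$ if $G$ is abelian or isomorphic to $Q_8\times\mathbb Z_2^j$ for some $j\ge0$, where $Q_8$ is the quaternion group. For every other $G$ it is infinite.*

Part (f) separates statistical from efficient learnability. In the nonabelian group of order 21, squaring is injective. The product of two labels therefore satisfies the statistical condition of [26], although its order is infinite. For $G=\mathbb Z_2$, the order $M$ agrees with the exponential loss for parities observed in [23].

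### 6.2 Multiclass Learning from Same-Class Labels

**Corollary 2.** *Fix $K$. Suppose that instances lie in $\mathbb Q^d$, have bit length at most $b$, and every two classes are strictly separated by a hyperplane. From i.i.d. pairs with same-class labels, one can achieve $\mathrm{acc}(h)\ge1-\epsilon$ with probability $1-\delta$ in time $\mathrm{poly}(d,b,1/\epsilon,\log(2/\delta))$. This holds for every distribution and every prior.*

The same conclusion holds for the other finite-order schemes in Theorem 6, with the scheme fixed. The degree of the polynomial grows as $K^2$. The next result shows that this cannot be avoided in a general simulation.

**Theorem 7.** *Fix $K\ge3$ and consider same-class labels with a uniform prior. For every sufficiently small $\tau$, there is a problem that is exactly learnable from labeled examples with $K^2$ queries of tolerance $\tau$. Any algorithm that achieves $\mathrm{acc}(h)>3/4$ on it with $q\ge1$ queries to $\mathcal B$ of tolerance $\zeta\le1/4$ satisfies*
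$$q/\zeta^2=\Omega_K\big(\tau^{-(K-1)(K-2)/2}\big).$$

## 7 Conclusion

We characterized the finite supervision schemes that preserve efficient SQ learnability, and we determined the optimal exponent for the loss in tolerance. The positive result extends the known linear reductions to all schemes of finite order. It includes distribution-free multiclass linear classification from same-class labels.

The characterization concerns all SQ-learnable problems at once, and our hard problems use particular input distributions. A given hypothesis class may still be learnable under a scheme of infinite order. It also remains open whether linear classifiers can be learned from same-class labels in time polynomial in $K$.

## A Proofs of Lemmas 1 and 2

Given $(c_1,\dots,c_M,y)$, the variables $\phi(x_i)$ are independent with means $g_\phi(c_i)$. This gives the first identity of Lemma 1. The second follows by conditioning on $c$.

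For Lemma 2, suppose that $\ell<\infty$. Write a feasible $g$ as $ru$, with $\|u\|=1$ and $t\le r\le1$. Since $m_{s,S}$ is homogeneous of degree $|S|$,
$$\Lambda(g)^2\ge t^{2\ell}\sum_s\sum_{1\le|S|\le\ell}M^{-2|S|}m_{s,S}(u)^2 .$$
The sum is continuous and positive on the compact set $\|u\|=1$. Hence $\kappa_Q(t)=\Omega(t^\ell)$.

Conversely, there is a $u$ with $\|u\|=1$ whose moments with $1\le|S|<\ell$ all vanish. For $t\le\min_a\pi_a$, the function $tu$ is feasible and $\Lambda(tu)=O(t^\ell)$. If $\ell=\infty$, the same choice gives $\Lambda(tu)=0$. ∎

## B Proof of Theorem 1

We first prove a lemma that is also used for Theorem 7.

Let $p\in[K,2K]$ be prime, and regard the labels as distinct elements of $\mathbb F_p$. Let $\Theta\subseteq\mathbb F_p^n$ be a set of *keys* and let $\mathcal U$ be a finite set of *hints*. Under key $\theta$, an instance of class $c$ is
$$x=(u,z,v),\qquad u\sim A_\theta(\cdot\mid c),\qquad z\sim\mathrm{Unif}(\mathbb F_p^n),\qquad v=\langle\theta,z\rangle+c .$$
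Here $A_\theta(\cdot\mid c)$ is a distribution on $\mathcal U$, and $z$ is independent of $(u,c)$. Knowing $\theta$ gives an exact classifier.

**Lemma 4.** *Suppose that, for every key:*

- *the law of $(u_1,\dots,u_M,y)$ is within $\ell_1$ distance $\gamma$ of a fixed law $W$;*
- *no function of $u$ predicts $c$ with probability greater than $\alpha$.*

*Suppose also that an algorithm makes $q$ queries to $\mathcal B$ of tolerance $\gamma+\zeta$ and, for every key, achieves $\mathrm{acc}(h)>\alpha+\zeta$ with probability $2/3$. Then*
$$q+K^{K+1}\ge\frac{2|\Theta|\zeta^2}{3L},\qquad L=|\mathcal Y|(p|\mathcal U|)^M .$$

*Proof.* Let $\mathcal W$ be finite, and let $\chi(w,(z_i,v_i)_{i\le m})$ take values in $[-1,1]$ for $w\in\mathcal W$. Write $\bar\chi(w)$ for its mean over uniform $(z_i,v_i)_{i\le m}$. We claim that all but $|\mathcal W|p^m/\zeta^2$ keys satisfy
$$\big|\mathbb E_z\,\chi(w,(z_i,\langle\theta,z_i\rangle+c_i)_{i\le m})-\bar\chi(w)\big|\le\zeta\quad\text{for all }w,c_1,\dots,c_m. \tag{1}$$

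Let $\omega$ be a primitive $p$-th root of unity. For $\lambda\in\mathbb F_p^m$, let $\hat\chi_w(\theta,\lambda)$ be the Fourier coefficient of $\chi(w,\cdot)$ at the character $\omega^{\sum_i\lambda_i(v_i-\langle\theta,z_i\rangle)}$. The difference in (1) equals $\sum_{\lambda\ne0}\hat\chi_w(\theta,\lambda)\,\omega^{\sum_i\lambda_ic_i}$. By Cauchy–Schwarz, its squared modulus is at most
$$p^m\sum_{w'}\sum_{\lambda\ne0}|\hat\chi_{w'}(\theta,\lambda)|^2 .$$
Distinct pairs $(\theta,\lambda)$ with $\lambda\ne0$ give distinct characters. By Parseval's identity, the sum of this bound over all keys is at most $|\mathcal W|p^m$. This proves the claim.

Apply the claim to a bag query, with $m=M$ and $w=(u_1,\dots,u_M,y)$. The number $\mathbb E_W\bar\chi$ does not depend on the key, and it is a valid answer for all but $L/\zeta^2$ keys.

Next fix a classifier $h$ and a relabeling $\rho$. Apply the claim with $m=1$, $w=(u,c)$ and $\chi=\mathbf 1\{\rho(h(u,z,v))=c\}$. The vector $\bar\chi(u,\cdot)$ is a randomized prediction from $u$ alone, so the accuracy is at most $\alpha+\zeta$ whenever (1) holds. Over all $K^K$ relabelings, at most $K^{K+1}L/\zeta^2$ keys are exceptional.

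Let the oracle answer $\mathbb E_W\bar\chi$ whenever this is valid. For fixed coins, all but $(q+K^{K+1})L/\zeta^2$ keys produce the same run and an unsuccessful output. Averaging over the coins and a uniform key proves the lemma. ∎

We now prove Theorem 1. Choose $g$ attaining $\kappa_Q(t)$. Scaling $g$ down cannot increase $\Lambda$, so we may assume $\|g\|=t$. Let $\Theta=\{0,1\}^n$. A hint is a pair $u=(j,b)$, where $j$ is uniform on $[n]$ and $b\in\{\pm1\}$ satisfies
$$\mathbb E[b\mid j,c]=\theta_j\,g(c)/M .$$
The labeled query $\mathbf 1\{j=j_0\}\,b\,\mathrm{sgn}(g(c))$ has mean $\theta_{j_0}t/(Mn)$. Thus $n$ queries of tolerance $t/(3Mn)$ recover the key.

In a bag, conditionally on $j_1,\dots,j_M$,
$$\Pr[y=s,\ b_1,\dots,b_M]=2^{-M}\sum_{S\subseteq[M]}m_{s,S}(g)\prod_{i\in S}\frac{b_i\theta_{j_i}}M .$$
Let $W$ be the law under which the hints are uniform and independent of $y$. It corresponds to the term $S=\emptyset$. By Parseval and Cauchy–Schwarz, the $\ell_1$ distance from $W$ is at most
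$$\sum_s\Big(\sum_{S\ne\emptyset}M^{-2|S|}m_{s,S}(g)^2\Big)^{1/2}\le\sqrt{|\mathcal Y|}\,\kappa_Q(t).$$

The law of $(u,c)$ is within total variation distance $t$ of the law under which $u$ is uniform and independent of $c$. We may therefore take $\alpha=\pi_{\max}+t$. Lemma 4, with $p|\mathcal U|\le4Kn$, completes the proof. ∎

## C Proof of Theorem 2

Choose $g\ne0$ with $\|g\|_\infty\le1$ and $m_{s,S}(g)=0$ for $1\le|S|<r$. Summing the equations with $|S|=1$ gives $\sum_a\pi_ag(a)=0$. Hence $(\pi_a(1+g(a)))_a$ and $(\pi_a(1-g(a)))_a$ are probability vectors.

We use the theorem of Stromquist and Woodall [24]: given finitely many nonatomic probability measures on an interval and $\alpha\in[0,1]$, some finite union of intervals has measure $\alpha$ under all of them.

Apply it repeatedly on each half-line, to the normalized measures $|z|^je^{-z^2/2}dz$ with $0\le j<r$. This partitions the positive half-line into $K$ finite unions of intervals, where part $a$ has fraction $\pi_a(1+g(a))$ of every measure. The negative half-line is partitioned with fractions $\pi_a(1-g(a))$. Let $F=a$ on the two parts with index $a$.

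For $Z\sim N(0,1)$ and the orthonormal Hermite polynomials $H_j$, we obtain $\Pr[F(Z)=a]=\pi_a$ and
$$\mathbb E[H_j(Z)\mid F(Z)=a]=g(a)\,\mathbb E[H_j(Z)\,\mathrm{sgn}Z]\qquad(1\le j<r). \tag{2}$$
In particular,
$$\mathbb E_{\mathcal D}[g(c)x]=\mathbb E|Z|\Big(\sum_a\pi_ag(a)^2\Big)w .$$
Estimating this vector with truncated coordinate queries recovers $w$ to any inverse-polynomial accuracy. Since $F$ has finitely many steps, this gives an efficient supervised learner.

Let $\mathcal B_0$ consist of $M$ independent standard Gaussian vectors and an independent copy of $y$. The likelihood ratio of the bag law for $w$ with respect to $\mathcal B_0$ is
$$L_w=\mathbb E_Q\Big[\prod_i\frac{\mathbf 1\{F(\langle w,x_i\rangle)=c_i\}}{\pi_{c_i}}\ \Big|\ y\Big].$$
It is bounded by a constant. Fix $y=s$ and a multi-index with $1\le\sum_ij_i<r$. By (2), the coefficient of $\prod_iH_{j_i}(\langle w,x_i\rangle)$ in $L_w$ is a multiple of $m_{s,\{i:j_i>0\}}(g)$, so it vanishes. Hermite orthogonality now gives
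$$|\mathbb E_{\mathcal B_0}(L_w-1)(L_{w'}-1)|\le C|\langle w,w'\rangle|^r .$$

A random choice gives $\exp(\Omega(d^{1/5}))$ unit vectors whose pairwise inner products have modulus at most $d^{-2/5}$. Suppose that a query deviates from its mean under $\mathcal B_0$ by more than $\zeta$ for $k$ of them. Summing the corresponding functions $L_w-1$ with suitable signs and applying Cauchy–Schwarz gives
$$k^2\zeta^2\le Ck+Ck^2d^{-2r/5}.$$
Thus $k\le2C/\zeta^2$ whenever $\zeta^2\ge2Cd^{-2r/5}$.

The same calculation applies to labeled examples, with exponent $1$ in place of $r$ and with $c$ independent of $x$ under the reference law. Applied to $\mathbf 1\{\rho(h(x))=c\}$ for each $\rho$, it shows that a fixed $h$ has accuracy above $\pi_{\max}+\epsilon$ for only $O(1)$ of the vectors.

Answer according to $\mathcal B_0$ whenever this is valid. As in Lemma 4, a successful algorithm must then make $\exp(\Omega(d^{1/5}))$ queries. ∎

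## D Proof of Theorem 3

We use the following consequence of bounded key-dependent message security [2, 7]. Under DDH or LWE, for fixed $M$ and $K$, there is an encryption scheme with secret key $\theta\in\{0,1\}^n$ and messages in $[K]$ for which polynomial-size circuits cannot distinguish the oracles
$$F\mapsto\mathrm{Enc}(F(\theta))\qquad\text{and}\qquad F\mapsto\mathrm{Enc}(1).$$
Here $F$ ranges over functions of at most $M$ key bits. Conditioning on correct decryption and rounding sampling probabilities change the argument only negligibly.

Choose $g\ne0$ with $\|g\|_\infty\le1$ and $m_{s,S}(g)=0$ for all $s$ and all nonempty $S$. An instance of class $c$ is $(j,b,\mathrm{Enc}(c))$, where $j$ is uniform on $[n]$, $b\in\{\pm1\}$ and $\mathbb E[b\mid j,c]=\theta_jg(c)/n$. As in Appendix B, $n$ labeled queries of tolerance $\|g\|/(3n^2)$ recover the key, after which the learner decrypts. The expansion in Appendix B also shows that the hints and $y$ in a bag have law exactly $W$, for every key.

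A distinguisher can therefore generate a bag as follows.

1. Draw the hints and $y$ from $W$.
2. For each possible value of the key bits indexed by the hints, draw a label tuple from the corresponding conditional law given the hints and $y$.
3. This table defines functions $F_1,\dots,F_M$ of at most $M$ key bits. Obtain the ciphertexts by querying them.

With the first oracle, this has the correct bag distribution. The distinguisher runs the supposed learner on these bags to obtain $h$.

It then generates test examples with $c\sim\pi$, a uniform hint, and a ciphertext obtained by querying the constant function $c$. With the first oracle, their law is within total variation distance $1/n$ of $\mathcal D$. With the second oracle, the test instance is independent of $c$, so every relabeling of $h$ has accuracy at most $\pi_{\max}$. Estimating the accuracies of all $K^K$ relabelings to within $\epsilon/4$ distinguishes the oracles with constant advantage, a contradiction. ∎

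## E Proof of Lemma 3

Write $g=g_\phi$. For $\xi\in\{\pm1\}^M$, define $z(\xi)\in\mathbb R^{\mathcal Y}$ by
$$z_s(\xi)=\mathbb E_{\mathcal B}\Big[\mathbf 1\{y=s\}\Big(\prod_{i=1}^M\Big(1+\frac{\xi_i\phi(x_i)}M\Big)-1\Big)\Big].$$
The integrand lies in $[-2,2]$. By Lemma 1,
$$z_s(\xi)=\sum_{S\ne\emptyset}M^{-|S|}m_{s,S}(g)\prod_{i\in S}\xi_i .$$
For uniform $\xi$, Parseval's identity gives $\mathbb E_\xi\|z(\xi)\|_2^2=\Lambda(g)^2$. Telescoping the product gives
$$\|z(\xi)\|_2\le\|z(\xi)\|_1\le\mathbb E_Q\Big|\prod_i\Big(1+\frac{\xi_ig(c_i)}M\Big)-1\Big|\le\frac eM\sum_i\mathbb E_Q|g(c_i)|=e\|g\| .$$
This calculation proves $\Lambda(g)\le e\|g\|$ for every $g$ with $\|g\|_\infty\le1$. Taking $g\equiv t$ gives $\kappa\le et$.

Draw $O(\kappa^{-4}\log(2/\delta))$ independent sign vectors. By Hoeffding's inequality, with probability $1-\delta$ the average of $\|z(\xi)\|_2^2$ is within $\kappa^2/100$ of $\Lambda(g)^2$. Its square root is then within $\kappa/10$ of $\Lambda(g)$.

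A query of the stated tolerance estimates each $z_s(\xi)$ to within $\kappa/(10\sqrt{|\mathcal Y|})$. These errors change the root mean square by at most $\kappa/10$. We thus obtain an estimate of $\Lambda(g)$ with error at most $\kappa/5$, and we accept when it is at most $\kappa/2$.

If $\|g\|\le\kappa/12$, then $\Lambda(g)<\kappa/4$ and the test accepts. If $\|g\|\ge t$, then $\Lambda(g)\ge\kappa$ and it rejects. ∎

## F Proof of Theorem 4

**Cost.** The recursion has at most $K^{J+1}\le K^2\eta^{-K\log_2K}$ nodes. Each node tries $O(K/t)^{K^2}$ guesses, with $N$ runs per guess. Each query of a run needs at most $K\cdot O(1/\eta)^K$ tests.

Give each test failure probability $\delta/2$ divided by this bound on the total number of tests. Then all tests are correct with probability at least $1-\delta/2$. Every tested function is a combination of at most $K+1$ functions taken from queries of $\mathcal A$. Since $t\ge\kappa/e$, Lemma 3 gives the stated query and time bounds.

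**Some node finishes all its runs.** Assume that all tests are correct. For each node, define a $K\times K$ matrix $B$. Its $j$-th column is $\eta\mathbf e_j$ if position $j$ has never been replaced, and is $\mu(\psi_j)$ otherwise. Every column has $\ell_1$ norm at most one, so $|\det B|\le1$. At the root, $\det B=\eta^K$.

Consider a node with $\det B\ne0$ at which $\phi$ is not explained, and write $\mu(\phi)=B\beta$. Suppose that $|\beta_j|\le2$ for all $j$. Positions that were never replaced contain the zero function, so
$$\Big\|\mu(\phi)-\sum_j\beta_j\mu(\psi_j)\Big\|_1\le2K\eta .$$
Rounding $\beta$ to the grid increases this by at most $K\eta$. After division by $2K+1$, the norm is at most $3\eta/2=\kappa/12$. The test would accept, a contradiction.

Hence $|\beta_j|>2$ for some $j$. Replacing $\psi_j$ with $\phi$ multiplies $|\det B|$ by $|\beta_j|$. Starting at the root, follow such a child whenever a function is unexplained. The absolute determinant more than doubles at each step and never exceeds one. The path therefore ends, at depth at most $J$, in a node where all runs finish.

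**One guess gives valid answers.** At every node, some guess satisfies $\|\hat\mu_j-\mu(\psi_j)\|_1\le t$ for all $j$. If $\Psi$ explains $\phi$ with coefficients $\beta$, then for this guess
$$\Big\|\mu(\phi)-\sum_j\beta_j\hat\mu_j\Big\|_1\le(2K+1)t+2Kt\le5Kt .$$
By Lemma 1, every answer in step 2 has error at most $5K^2t=\tau$.

**Some output succeeds.** Consider a run with this guess. For the analysis, continue it with exact answers if it is stopped or a test errs. This defines a valid oracle. Conditionally on the past, the probability that the run finishes with correct tests and an unsuccessful output is therefore at most $1/3$.

At a given node, this happens in all $N$ runs with probability at most $3^{-N}$. A union bound over the nodes gives probability at most $\delta/2$. Outside this event and the event that a test errs, the node found above adds a successful output to the list. ∎

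## G Proofs of Theorem 5 and Corollary 1

Put $t=\epsilon/(2K)$ and $\epsilon_0=\kappa/24$. Lemma 3 gives $\epsilon_0\le t$.

Say that $h$ *covers* $h'$ if, for every class $a$, there is a vector $\beta^a$ in an $\epsilon_0$-grid of $[0,1]^K$ for which the test accepts
$$x\mapsto\mathbf 1\{h'(x)=a\}-\beta^a_{h(x)} .$$
We output any $h\in\mathcal L$ that covers all members of $\mathcal L$. This uses the stated number of tests.

Let $h^*\in\mathcal L$ have error at most $\epsilon_0$. For any $h'$ and $a$, choose $\beta^a_b$ within $\epsilon_0$ of $\Pr_{P_b}[h'(x)=a]$. Then
$$\big\|\mu\big(\mathbf 1\{h'=a\}-\beta^a_{f(\cdot)}\big)\big\|_1\le\epsilon_0 .$$
Replacing $f$ by $h^*$ adds at most $\epsilon_0$. The total is at most $\kappa/12$, so $h^*$ covers every candidate and an output exists.

The output $h$ covers $h^*$. For the corresponding vectors $\beta^a$, put $\phi_a(x)=\mathbf 1\{f(x)=a\}-\beta^a_{h(x)}$. Then $\|\mu(\phi_a)\|_1\le t+\epsilon_0\le2t$. The function $\phi_a$ is nonnegative on class $a$ and nonpositive on all other classes. Hence
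$$\mathbb E_{\mathcal D}|\phi_a|=\|\mu(\phi_a)\|_1\le2t .$$

Choose $\rho(b)\in\arg\max_a\beta^a_b$. If $\rho(h(x))\ne f(x)$, then
$$\sum_a|\phi_a(x)|\ge1-\beta^{f(x)}_{h(x)}+\beta^{\rho(h(x))}_{h(x)}\ge1 .$$
The error of $\rho\circ h$ is therefore at most $2Kt=\epsilon$. This proves Theorem 5.

For Corollary 1, suppose that $\ell(Q)<\infty$. By Lemma 2, we may take $\epsilon_0=\Omega(\epsilon^{\ell(Q)})$. Apply Theorem 4 to the supervised learner with target error $\epsilon_0$, and then apply Theorem 5. All running times and inverse tolerances are polynomial. Each query can also be answered from polynomially many fresh bags by Hoeffding's inequality.

If $\ell(Q)=\infty$, Theorem 1 with $t=1/n$ and $\zeta=2^{-n/4}$ rules out efficient SQ learning. Theorem 3 gives the statement for general algorithms. ∎

## H Proof of Theorem 6

Write $v_a=\pi_ag(a)$, so that $\sum_av_a^2\ge\|g\|^2/K$.

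**(a)** We have $m_{1,\{1,2\}}(g)=\sum_av_a^2$, which gives the bound and shows that $\ell(Q)\le2$. The equations with $|S|=1$ are equivalent to $\sum_av_a=\sum_a\pi_av_a=0$. They force $v=0$ exactly when $K=2$ and $\pi_1\ne\pi_2$.

**(b)** The moment for $S=\{1,2\}$ is $\sum_a\pi_ag(a)^2\ge\|g\|^2$.

**(c)** We have
$$m_{1,\{1,2\}}(g)=\sum_{a\ge b}v_av_b=\frac12\Big(\sum_av_a\Big)^2+\frac12\sum_av_a^2\ge\frac{\|g\|^2}{2K}.$$

**(d)** Write $g(c)=\alpha+\beta c$, so that $\|g\|=\max(|\alpha|,|\beta|)$. Then
$$m_{1,S}(g)+m_{-1,S}(g)=\alpha^{|S|},\qquad m_{1,S}(g)-m_{-1,S}(g)=\mathbb E\Big[\sigma\prod_{i\in S}g(c_i)\Big].$$
The equations with $|S|=1$ force $\alpha=0$. The second expression then equals $\beta^{|S|}\hat\sigma(S)$, which determines the order.

For the bound, let $g$ be feasible, and put $r=|S|$ and $\gamma=t^r|\hat\sigma(S)|$. If $|\alpha|\ge\gamma/(2r)$, then $\Lambda(g)\ge|\alpha|/(\sqrt2M)\ge\gamma/(3rM^r)$.

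Otherwise $|\beta|\ge t$. Replacing each $g(c_i)$ by $\beta c_i$ changes the product by at most $r|\alpha|$. The second expression therefore has modulus at least $\gamma/2$, and $\Lambda(g)\ge\gamma/(3M^r)$.

**(e)** Let $R$ be the transition matrix. The moment for $S=\{1,1+j\}$ is $\langle g,R^jg\rangle_\pi$. If $R$ is invertible, the Cayley–Hamilton theorem expresses the identity as a linear combination of $R,\dots,R^K$. Vanishing of these moments then gives $\langle g,g\rangle_\pi=0$.

If $R$ is singular, choose $g\ne0$ with $Rg=0$. By stationarity, $\mathbb Eg(c_1)=0$. For $j\ge2$, we have $\mathbb E[g(c_j)\mid c_1,\dots,c_{j-1}]=0$. Conditioning on the labels before $\max S$ shows that every nonempty moment vanishes.

**(f)** For a nonempty proper subset $S$, the product $y$ is uniform and independent of $(c_i)_{i\in S}$. Hence $m_{s,S}(g)=(\mathbb E_\pi g)^{|S|}/K$, and the order is at least $M$.

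For $S=[M]$, the moment is $K^{-M}$ times the coefficient of $s$ in $(\sum_ag(a)a)^M$, computed in the group algebra $\mathbb R[G]$. A nilpotent element has coefficient sum zero. Also, if there is a nonzero nilpotent element, then there is one whose square is zero. Thus the order is infinite if $\mathbb R[G]$ has a nonzero nilpotent element, and is $M$ otherwise.

We recall the classical description of the groups with no such element. For abelian $G$, the algebra is a product of copies of $\mathbb R$ and $\mathbb C$. For $G=Q_8\times\mathbb Z_2^j$, it is $(\mathbb R^4\times\mathbb H)^{2^j}$, where $\mathbb H$ denotes the quaternions. Neither has a nonzero nilpotent element.

Conversely, in a ring without nonzero nilpotents, every idempotent is central. Applying this to the average of the elements of a subgroup shows that all subgroups of $G$ are normal. By the Dedekind–Baer theorem, a finite nonabelian group with this property is $Q_8\times\mathbb Z_2^j\times O$, with $O$ abelian of odd order. If $O$ is nontrivial, then $\mathbb R[G]$ has a factor $\mathbb H\otimes_{\mathbb R}\mathbb C\cong M_2(\mathbb C)$, which has nonzero nilpotents. Hence $O$ is trivial. ∎

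## I Proof of Corollary 2

Halfspaces over points of bit length $b$ are SQ-learnable under every distribution, with time and inverse tolerance $\mathrm{poly}(d,b,1/\epsilon)$ [9, 17].

Fix a target error $\epsilon_0$. For each pair of classes, estimate its total prior. Skip the pair if the estimate shows that this prior is at most $2\epsilon_0/K^2$; the remaining pairs can be taken to have prior at least $\epsilon_0/K^2$. For each remaining pair, run the halfspace learner on $\mathcal D$ conditioned on these two classes. A conditional expectation is a ratio of two queries, so the tolerance stays inverse-polynomial. Use an arbitrary rule for the skipped pairs.

Each pairwise classifier can thus be made to err on examples of its two classes with unconditional probability at most $2\epsilon_0/K^2$. Predict a class that wins all its pairwise comparisons, if there is one. By a union bound, the error is at most $\epsilon_0$.

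This is an efficient supervised SQ learner. Apply Theorems 4 and 5 with the bound $\kappa_Q(t)\ge t^2/(4K)$, which does not depend on the prior. ∎

## J Proof of Theorem 7

Consider the real $K\times K$ matrices $U$ satisfying
$$U\mathbf 1=U^\top\mathbf 1=0,\qquad UU^\top=I-\mathbf 1\mathbf 1^\top/K .$$
Their entries lie in $[-1,1]$. They form a copy of the orthogonal group $O(K-1)$, a compact smooth manifold of dimension $D=(K-1)(K-2)/2$. We can therefore choose $\Omega_K(\tau^{-D})$ of them such that any two differ by more than $4K^2\tau$ in some entry.

Index these matrices by distinct keys $\theta\in\mathbb F_p^n$. Use the construction of Appendix B, with $\mathcal U=[K]$ and
$$A_\theta(u\mid c)=\frac{1+U^\theta_{uc}/2}{K}.$$
The probability of $(u,c)$ under $\mathcal D$ is $(1+U^\theta_{uc}/2)/K^2$. Estimating these $K^2$ numbers with tolerance $\tau$ identifies the key.

In a bag, the hints $u_1,u_2$ are independent and uniform. Moreover,
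$$\Pr[u_1=u,\ u_2=u',\ y=1]=\frac1{K^2}\sum_cA_\theta(u\mid c)A_\theta(u'\mid c)=\frac{K+\big(U^\theta(U^\theta)^\top\big)_{uu'}/4}{K^4}.$$
This does not depend on $\theta$, so Lemma 4 applies with $\gamma=0$.

A hint predicts the class with probability at most $3/(2K)\le1/2$, so we may take $\alpha=1/2$. Since $\alpha+\zeta\le3/4$, the lemma gives
$$\frac{q+K^{K+1}}{\zeta^2}=\Omega_K(\tau^{-D}).$$
As $q\ge1$, the theorem follows. ∎
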